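# Re-establishing Reputation: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Argenziano and Gilboa's model of second-order induction, a binary variable is used to predict a binary outcome if it lowers the leave-one-out squared error. Their main result says that a newcomer with some failures on record stands out favorably from her predecessors once her successes reach a threshold, and that further failures cannot lower this threshold. We give a short proof of the full result, without derivatives, root counting, or large polynomial expansions. The analysis of variance reduces the problem to a ratio of noise to signal, and this ratio is a sum of two products of monotone factors. The proof requires that the predecessors had at least two failures and one success, where the original assumes three of each.

## 1 Introduction

### 1.1 A Motivating Example

A public agency has completed nine projects, six late and three on time. A new director takes over. Should an observer predict her next project from the agency's whole record, or from her record alone?

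Suppose that he uses whichever rule better predicts each known project from the remaining ones. If her first project is on time, this one success leads him to treat her separately. If she has one late project, she needs four successes to stand out favorably. With two late projects she needs five, and with three she needs seven.

Each of these numbers is easy to compute. The general pattern is harder to establish, because every new project changes both the frequencies being compared and the sizes of the samples behind them.

### 1.2 Earlier Work

The model is due to Argenziano and Gilboa (AG, 2018a), who build on the empirical similarity of Gilboa, Lieberman, and Schmeidler (2006). AG's Proposition 4 establishes the pattern: a threshold exists, it lies at least two successes above the rounded proportional benchmark, and it is monotone in the number of failures.

Their proof has six lemmas. It differentiates the difference between the two errors in two directions, expands the numerators into nine polynomial coefficients, and counts the roots of a quartic. It also uses three supplementary calculations, one of them involving a polynomial of degree seven. The journal version is Argenziano and Gilboa (2023), whose online appendix retains the polynomial expansion used to bound the threshold from below. We know of no proof by a different method, and we follow the numbering of the 2018 version.

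We keep AG's outline: measure successes from the proportional benchmark, prove monotonicity in two directions, and check the point 3/2 above the benchmark. We also use two standard tools, the formula for leave-one-out residuals (see Allen, 1974, and Stone, 1974) and the decomposition of a sum of squares within and between groups. The closest use of these tools is in Argenziano and Gilboa (2018b, Proposition 1), who apply the decomposition approximately, to databases replicated many times. The uniqueness and complexity results of that companion paper concern separate questions and are not treated here.

The contribution of this note is to keep the decomposition exact and to study a ratio in place of the difference. Two one-line identities then make both monotonicity properties visible factor by factor, and one of them also settles the point 3/2.

Section 2 gives the model and the results, and Section 3 comments on the argument. All proofs are in Section 4.

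## 2 Learning the Relevance of a Variable

### 2.1 Cases and Prediction Errors

Each case in a database consists of a binary attribute $x$ and a binary outcome $y$. The counts are:

| number of cases | $x=0$ | $x=1$ |
|---|---|---|
| $y=0$ (failure) | $L$ | $l$ |
| $y=1$ (success) | $W$ | $q$ |

We assume that $L\ge2$ and $W\ge1$.

The *pooled* rule predicts each outcome by the average of all the other outcomes. The *split* rule averages only the other outcomes with the same value of $x$, and predicts $1/2$ if there are none. Let $\Delta(L,W,l,q)$ be the sum of squared errors of the split rule minus that of the pooled rule. The attribute enters the empirical similarity when $\Delta<0$ and is left out when $\Delta>0$.

Throughout, we write
$$N=L+W,\qquad n=l+q,\qquad T=N+n,\qquad r=\frac WL,\qquad \omega=q-rl .$$
Thus $\omega$ is the number of successes in excess of the proportional benchmark $rl$.

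### 2.2 When Does Splitting Pay?

#### 2.2.1 Signal and Noise

For $a>1$ and $b>0$, define
$$K(a,b)=\frac{2}{a-1}+\frac{b}{(a+b)(a-1)^2}=\frac{2a-1-\frac{a}{a+b}}{(a-1)^2}.$$
The first expression shows that $K$ is positive, decreasing in $a$, and increasing in $b$.

**Proposition 1** *If $n\ge2$, then $\Delta(L,W,l,q)$ has the same sign as $R-\omega^2$, where*
$$R=r\,n^2K(N,n)+(1+r)^2\,l\,q\,K(n,N).\tag{1}$$

In terms of the success rates $P=W/N$ and $p=q/n$, splitting pays exactly when
$$(p-P)^2>P(1-P)\,K(N,n)+p(1-p)\,K(n,N).$$
The squared gap between the rates must therefore exceed roughly twice its estimated variance. The factor two is familiar from the connection between cross-validation and Akaike's criterion (Stone, 1977). We may think of $\omega^2$ as the signal and of $R$ as the noise.

#### 2.2.2 Recovering from Failures

The main result follows. Its restriction to $L,W>2$ and $w>0$ is AG's Proposition 4.

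**Theorem 1** *Let $L\ge2$, $W\ge1$ and $l\ge1$ be integers, and let $w$ be an integer nearest to $lW/L$, with ties broken in either direction.*

*(i) $\Delta(L,W,l,q)>0$ for each positive $q\in\{w,w+1\}$.*

*(ii) There is an integer $w^*(L,W,l)\ge w+2$, necessarily unique, such that for all integers $q\ge\max\{w,1\}$,*
$$\Delta(L,W,l,q)\ge0\ \text{ if } q<w^*(L,W,l),\qquad \Delta(L,W,l,q)<0\ \text{ if } q\ge w^*(L,W,l).$$

*(iii) The threshold $w^*(L,W,l)$ is non-decreasing in $l$.*

*(iv) When $W/L$ is an integer, the excess $w^*(L,W,l)-w$ is also non-decreasing in $l$.*

In the example, a director with a mixed record that matches the agency's, or beats it by one success, is judged together with her predecessors. Enough successes set her apart, and further successes never undo this. Further failures can only raise the bar.

#### 2.2.3 Unbroken Records and Single Cases

The same computation also yields AG's Propositions 1–3. They are not needed for Theorem 1.

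**Proposition 2** *Let $L,W\ge2$.*

*(i) For every integer $k\ge2$, both $\Delta(L,W,0,k)$ and $\Delta(L,W,k,0)$ are negative.*

*(ii) $\Delta(L,W,0,1)$ is negative if $W<L$ and positive otherwise. Likewise, $\Delta(L,W,1,0)$ is negative if $L<W$ and positive otherwise.*

*(iii) $\Delta(L,W,l,1)>0$ for every integer $l$ with $1\le l\le\lfloor L/W\rfloor+1$.*

## 3 Discussion

### 3.1 Differences and Ratios

AG's intermediate lemmas establish monotonicity properties of $\Delta$ itself. This is laborious because $\Delta$ is a difference of nearly equal quantities. We neither use nor reprove those lemmas. The theorem concerns only the sign of $\Delta$, which for $\omega>0$ depends on whether $R/\omega^2$ exceeds one. That ratio is a sum of two positive terms, and each can be treated separately.

### 3.2 The Role of the Old Failures

The assumption $L\ge2$ cannot be relaxed to $L\ge1$. Proposition 1 and its proof remain valid for $L=1$. In that case $r=N-1$, so $R>2n^2>\omega^2$ whenever $\omega>0$. No number of successes above the benchmark then makes the attribute relevant for a newcomer with $l\ge1$.

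## 4 Appendix: Proofs

**Proof of Proposition 1:**

In a group of $a\ge2$ cases with mean outcome $\bar y$, the leave-one-out residual of case $i$ is
$$y_i-\frac{a\bar y-y_i}{a-1}=\frac{a}{a-1}\,(y_i-\bar y).$$
The group's error is therefore $h(a)=a^2/(a-1)^2$ times its ordinary sum of squares $\sum_i(y_i-\bar y)^2$.

The groups $x=0$ and $x=1$ have sums of squares $LW/N$ and $lq/n$. The pooled sum of squares is the total of these two plus the between-group term
$$\frac{Nn}{T}\Big(\frac qn-\frac WN\Big)^2=\frac{L^2\omega^2}{NnT}.$$
Hence
$$\frac{\Delta}{h(T)}=\Big(\frac{h(N)}{h(T)}-1\Big)\frac{LW}{N}+\Big(\frac{h(n)}{h(T)}-1\Big)\frac{lq}{n}-\frac{L^2\omega^2}{NnT}.\tag{2}$$
For $a+b=T$, factoring a difference of squares gives
$$\frac{h(a)}{h(T)}-1=\frac{(T-a)(2aT-a-T)}{(a-1)^2T^2}=\frac bT\,K(a,b).$$
Substitute this in (2) and multiply by $NnT/L^2$. Since $N/L=1+r$, the right side becomes $R-\omega^2$. $\square$

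**Proof of Theorem 1:**

Fix $L$ and $W$. For $l\ge1$ and real $\omega>0$, put
$$q=rl+\omega,\qquad n=(1+r)l+\omega,\qquad \Phi(l,\omega)=\frac{R}{\omega^2},$$
with $R$ given by (1). As $n>1$, the function $\Phi$ is well defined and continuous.

**Lemma 1**

*(a) $\Phi(l,\omega)$ is strictly decreasing in $\omega$, and its limit as $\omega\to\infty$ is less than $1$.*

*(b) For $\omega\ge3/2$, $\Phi(l,\omega)$ is strictly increasing in $l$.*

*(c) $\Phi(l,3/2)>1$.*

We first deduce the theorem. By (a) and (c), the equation $\Phi(l,\omega)=1$ has a unique solution $\omega=\tau(l)$, and $\tau(l)>3/2$. If $l'>l$, then (b) gives $\Phi(l',\tau(l))>1$, so $\tau(l')>\tau(l)$.

For integers $l,q\ge1$ we have $lq\ge n-1$ and $K(n,N)>2/(n-1)$, so
$$R>2(1+r)^2.\tag{3}$$
Now take an integer $q\ge\max\{w,1\}$, so that $\omega\ge-1/2$. If $\omega\le0$, then $R>\omega^2$ by (3). If $\omega>0$, then $R-\omega^2$ has the sign of $\tau(l)-\omega$ by (a). In both cases Proposition 1 gives
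$$\operatorname{sign}\Delta(L,W,l,q)=\operatorname{sign}\big(rl+\tau(l)-q\big).$$
Since $w+1\le rl+3/2<rl+\tau(l)$, parts (i) and (ii) hold with
$$w^*(L,W,l)=\lfloor rl+\tau(l)\rfloor+1.$$
This is non-decreasing in $l$, which is (iii). If $r$ is an integer, then $w=rl$ and $w^*-w=\lfloor\tau(l)\rfloor+1$, which gives (iv).

**Proof of Lemma 1:**

(a) Define
$$A(n)=\frac{n}{n-1}\,K(N,n)=\frac1{(N-1)^2}\left(2N-1+\frac{2N-1-Nn/T}{n-1}\right).$$
The quantity $Nn/T$ increases with $n$ and stays below $N$. The last fraction thus has a positive, decreasing numerator, and $A(n)$ decreases to $(2N-1)/(N-1)^2$. By (1),
$$\Phi=r\cdot\frac n\omega\cdot\frac{n-1}{\omega}\cdot A(n)\;+\;(1+r)^2\cdot\frac l\omega\cdot\frac q\omega\cdot K(n,N).$$
Fix $l$ and let $\omega$ increase. Each of $n/\omega$, $(n-1)/\omega$ and $q/\omega$ has the form $1+c/\omega$ with $c>0$, so it decreases to $1$. The factors $l/\omega$ and $K(n,N)$ decrease to $0$. All factors are positive, so $\Phi$ is strictly decreasing. Since $L\ge2$ implies $r\le(N-2)/2$, the limit is
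$$\frac{r(2N-1)}{(N-1)^2}\le\frac{(N-2)(2N-1)}{2(N-1)^2}=1-\frac{N}{2(N-1)^2}<1.\tag{4}$$

(b) For $n>3/2$, define
$$B(n)=\Big(n-\frac32\Big)K(n,N)=2-\frac1T\cdot\frac{n}{n-1}-\frac{N}{2T(n-1)^2}.$$
The first expression shows that $B$ is positive, and the second that it is increasing. As $n-3/2=(1+r)l+(\omega-3/2)$, formula (1) reads
$$R=r\,n^2K(N,n)+\frac{(1+r)^2\,q\,B(n)}{1+r+(\omega-3/2)/l}.\tag{5}$$
Fix $\omega\ge3/2$ and let $l$ increase. Then $n$, $q$, $K(N,n)$ and $B(n)$ all increase, while the denominator does not. Hence $R$, and with it $\Phi$, is strictly increasing.

(c) At $\omega=3/2$ the second term of (5) equals $(1+r)\,q\,B(n)$. Here $q>3/2$ and $n>5/2$. Since $N\ge3$,
$$B(n)>B(5/2)=K(5/2,N)=\frac43+\frac49\cdot\frac{N}{N+5/2}>\frac43+\frac29>\frac32 .$$
Thus $R>9/4=\omega^2$. This proves the lemma and the theorem. $\square$

**Proof of Proposition 2:**

Interchanging successes and failures shows that $\Delta(L,W,l,q)=\Delta(W,L,q,l)$. In (i) and (ii) it is therefore enough to treat $l=0$.

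(i) If $l=0$ and $q=k\ge2$, then $\omega=n$. By (1) and (4),
$$\frac R{\omega^2}=rK(N,n)<\frac{r(2N-1)}{(N-1)^2}<1 .$$

(ii) The single case with $x=1$ has sum of squares $0$ and contributes $1/4$ to the error of the split rule. The computation in Proposition 1, with $n=\omega=1$, now gives
$$\Delta(L,W,0,1)=\frac14-\frac{N+1}{N^3}\,D,\qquad\text{where } D=L^2-LW\,K(N,1).$$
We must compare $4D$ with $N^3/(N+1)$.

If $L\le W$, then $LW\ge L^2$ and $2L\le N$. Together with $K(N,1)>1/(N+1)$, these give $4D<N^3/(N+1)$, so $\Delta>0$.

If $L>W$, then $2L\ge N+1$ and $4LW\le N^2-1$. Since $(N^2-1)K(N,1)=2(N+1)+1/(N-1)$ and $N\ge3$,
$$4D\ge N^2-1-\frac1{N-1}>N^2-N+1>\frac{N^3}{N+1},$$
so $\Delta<0$.

(iii) Here $\omega=1-rl$ lies in $[-r,1)$, so (3) gives $R>\omega^2$. $\square$
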